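\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,fullpage}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Sp}{\mathbb S}
\newcommand{\cC}{\mathcal C}
\newcommand{\cL}{\mathcal L}
\newcommand{\cN}{\mathcal N}
\newcommand{\cP}{\mathcal P}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{Fr\'echet regression for random sets is parametric only up to dimension two}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Inference for random convex sets in econometrics is conducted in the Hausdorff metric, whereas their global Fr\'echet regression is defined through an $L^2$-metric. This paper determines the minimax rate for the global Fr\'echet regression function in the Hausdorff metric. For sets in $\R^d$, the rate is $n^{-1/2}$ when $d\le2$ and $n^{-1/(d+1)}$ when $d\ge3$, and the usual estimator attains it. The slow rate arises already for the upper bound of a single coordinate, with one covariate and four support points. We also show that a root-$n$ limiting distribution in $L^2$ exists for every data distribution if and only if $d\le2$.
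\end{abstract}

\maketitle

\section{Introduction}

Following Beresteanu and Molinari (2008), much of the econometric analysis of set-valued random variables (SVRVs) rests on one fact. In every dimension, the Minkowski average of bounded convex SVRVs estimates their Aumann expectation at the rate $n^{-1/2}$ in the Hausdorff metric, with a tractable limiting distribution; see Molchanov and Molinari (2018). The Hausdorff distance is the relevant loss because it is the largest error in the implied bounds on linear functionals of unit norm.

Recently, Kurisu, Okamoto and Otsu (2025) connected this literature with metric statistics. They showed that the Aumann expectation is the Fr\'echet mean for the $L^2$-distance $d_{kc}$ between support functions, and they applied the global Fr\'echet regression (GFR) of Petersen and M\"uller (2019) to SVRVs. Because regression weights can be negative, the GFR differs from the Beresteanu--Molinari predictor: it is a linear fit followed by an $L^2$-projection onto the support functions. They obtained the rate $n^{-2/(d+3)}$ in $d_{kc}$ for $2\le d\le4$ and a nearly parametric rate for $d=1$. They justified working with $d_{kc}$ by its topological equivalence to the Hausdorff metric.

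This raises the question of whether the inferential guarantees of random set theory survive the projection. Two known arguments give a partial answer. Projections in a Hilbert space are nonexpansive, so the Hilbert space analysis of Petersen and M\"uller (2019) gives the rate $n^{-1/2}$ in $d_{kc}$. The inequality of Vitale (1985) converts this into the Hausdorff rate $n^{-1/(d+1)}$. The same conversion was used by Gardner, Kiderlen and Milanfar (2006) for noisy support function measurements, where it is regarded as very loose (see Brunel, 2018). Since the GFR estimator depends on the data only through a few sample means, one might expect its true Hausdorff rate to be $n^{-1/2}$. We are not aware of an earlier lower bound for this problem beyond the parametric one, or of a distribution theory covering an active projection when $d\ge2$.

We settle the question with two sets of results. First, we find the minimax rate in every dimension and in every $L^q$-metric with $2\le q\le\infty$, up to constants. The parametric Hausdorff rate holds for $d\le2$. For $d\ge3$, no estimator improves on $n^{-1/(d+1)}$, and the rate of the GFR estimator cannot be improved even for fixed distributions with four support points. Second, for $d\le2$ we derive the limiting distribution of the GFR estimator without assuming smoothness or correct specification. For $d\ge3$ we show that a root-$n$ limit may fail to exist even in $d_{kc}$.

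Several ideas in the proofs have precedents. Our planar Lipschitz bound combines the polyhedral argument of Wang and Shen (2012) for convex splines with the diagonal dominance argument of Ciesielski (1963). Oswald (2008) used a multiscale triangulation to show that $L^2$-projections onto multivariate linear splines are not uniformly bounded in the supremum norm. His result concerns varying linear spaces, while we need the exact modulus of one nonlinear projection on a bounded class of inputs. Our construction also uses a quantitative form of the rigidity of chains of triangles, familiar from the theory of indecomposable polytopes (Shephard, 1963). Barber and Samworth (2021) solved a problem of a similar kind for the log-concave projection. Nondifferentiable projections onto specially designed convex sets go back to Kruskal (1969).

Section \ref{sec:main} states the properties of the projection and the minimax theorem, and Section \ref{sec:inf} turns to inference. Proofs and auxiliary results are in the appendices.

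\section{Main result}\label{sec:main}

We describe the model in Section \ref{sub:setup}, study the projection in Section \ref{sub:proj}, and give the minimax rate in Section \ref{sub:minimax}.

\subsection{Setup and global Fr\'echet regression}\label{sub:setup}

Let $K^R_{kc}$ be the class of nonempty compact convex subsets of the ball of radius $R$ about the origin of $\R^d$. Let $s_A(p)=\sup_{a\in A}p'a$ be the support function of $A$, and $e_1,\dots,e_d$ the standard basis. We give $\Sp^{d-1}$ the uniform probability measure, and write $\|\cdot\|_q$ and $\ip{\cdot}{\cdot}$ for the associated norms and inner product. Put
\[
d_q(A,B)=\|s_A-s_B\|_q .
\]
Then $d_2$ is $d_{kc}$ up to normalization, and $d_\infty$ is the Hausdorff metric.

The support functions of nonempty compact convex sets form a closed convex cone $\cC\subset L^2(\Sp^{d-1})$. Let $\Pi$ be the metric projection onto $\cC$. Each $h\in\cC$ is $\|h\|_\infty$-Lipschitz. It also dominates a linear function $p'a$ with $|a|=\|h\|_\infty$, so that
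\begin{equation}\label{eq:rad}
\|h\|_\infty\le\sqrt{2d}\,\|h\|_2 .
\end{equation}

Let $\mathcal X=[-1,1]^k$. Let $\cP$ be the class of distributions of $(F,X)\in K^1_{kc}\times\mathcal X$ for which the covariance matrix $\Sigma$ of $X$ has all eigenvalues at least $1/2$. With $\mu=\E[X]$ and $w(x,z)=1+(x-\mu)'\Sigma^{-1}(z-\mu)$, the GFR function and its estimator from an i.i.d.\ sample are
\[
m_P(x)=\mathop{\rm argmin}_{A\in K^R_{kc}}\E[w(x,X)d_2^2(A,F)],\qquad
\hat m(x)=\mathop{\rm argmin}_{A\in K^R_{kc}}\frac1n\sum_{i=1}^n\hat w(x,X_i)d_2^2(A,F_i).
\]
Here $\hat w$ uses the sample mean and the sample covariance matrix $\hat\Sigma$. We set $\hat m(x)=\{0\}$ if $\hat\Sigma$ is singular.

We fix $R\ge\sqrt{2d}(1+16k)$, so that the radius constraint does not bind. Indeed, let $\mathcal E_n$ be the event that all eigenvalues of $\hat\Sigma$ are at least $1/4$. On $\mathcal X^2$, both $|w|$ and, on $\mathcal E_n$, $|\hat w|$ are at most $1+16k$. Expanding the squares and using \eqref{eq:rad}, we obtain for $x\in\mathcal X$
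\begin{equation}\label{eq:rep}
\begin{aligned}
s_{m_P(x)}&=\Pi f_P(x), & f_P(x)&=\E[w(x,X)s_F],\\
s_{\hat m(x)}&=\Pi\hat f(x)\ \text{ on }\mathcal E_n,\qquad & \hat f(x)&=n^{-1}\textstyle\sum_{i}\hat w(x,X_i)s_{F_i}.
\end{aligned}
\end{equation}

\subsection{Projection onto support functions}\label{sub:proj}

The linear fits in \eqref{eq:rep} are differences of support functions. We measure such functions by
\[
\|f\|_*=\inf\{\max(\|h\|_\infty,\|\tilde h\|_\infty): f=h-\tilde h,\ h,\tilde h\in\cC\}.
\]
This quantity is countably subadditive and satisfies $\|f\|_\infty\le2\|f\|_*$. The next two propositions show that $\Pi$ behaves very differently for $d\le2$ and for $d\ge3$.

\begin{proposition}\label{prp:plane}
Let $d\le2$.
\begin{itemize}
\item[(i)] $\|\Pi f-\Pi g\|_\infty\le7\|f-g\|_\infty$ for all $f,g\in L^\infty$.
\item[(ii)] For every continuous $f$ and every $g\in L^2$, the limit $\Pi'_f(g)=\lim_{t\downarrow0}\{\Pi(f+tg)-\Pi f\}/t$ exists in $L^2$.
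\end{itemize}
\end{proposition}

\begin{proposition}\label{prp:space}
Let $d\ge3$.
\begin{itemize}
\item[(i)] If $\|f\|_2,\|g\|_2\le M$, then $\|\Pi f-\Pi g\|_\infty\le C_{d,M}\|f-g\|_2^{2/(d+1)}$.
\item[(ii)] There are $\varphi\in C^\infty(\Sp^{d-1})$ and $c>0$ such that, for every small $\varepsilon>0$, some $f$ with $\|f\|_*\le1$ satisfies
\[
\Pi(f+\varepsilon\varphi)(e_d)-\Pi f(e_d)\ge c\,\varepsilon^{2/(d+1)}.
\]
\item[(iii)] There are $f$ with $\|f\|_*\le1$ and $\varphi\in C^\infty(\Sp^{d-1})$ such that $\|\Pi(f+t\varphi)-\Pi f\|_2/t$ has no limit as $t\downarrow0$.
\end{itemize}
\end{proposition}

Proposition \ref{prp:space} (i) is the bound given by Vitale's inequality, which is sharp only for narrow spikes. Part (ii) is the central step of the paper. It says that the projection can move a fixed fraction of the $L^2$-norm of a smooth perturbation into the narrowest spike that convexity permits.

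The proof uses a chain of cells on the sphere that shrink geometrically toward $e_d$. The residual $f-\Pi f$ keeps the perturbed projection almost linear on each cell. Continuity across the cells then leaves essentially one degree of freedom, so that bending the largest cells raises a spike on the smallest. The geometry is tuned so that both ends of the chain carry a fixed share of the $L^2$-norm, which avoids a logarithmic loss.

\subsection{Minimax rate}\label{sub:minimax}

Let $x_0=(1,0,\dots,0)'\in\mathcal X$. For $2\le q\le\infty$, define
\[
r_n=\begin{cases}n^{-1/2}&\text{if }d\le2,\\[2pt] n^{-\frac{1+(d-1)/q}{d+1}}&\text{if }d\ge3.\end{cases}
\]

\begin{theorem}\label{thm:minimax}
There are $c,C>0$, depending only on $(d,k,q,R)$, such that for all large $n$,
\[
c\,r_n\le\inf_{\tilde m}\sup_{P\in\cP}\E\big[d_q(\tilde m,m_P(x_0))\big]\le\sup_{P\in\cP}\E\Big[\sup_{x\in\mathcal X}d_q(\hat m(x),m_P(x))\Big]\le C\,r_n,
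\]
where the infimum is over all estimators. For $d\ge3$, the minimax absolute error for the scalar $s_{m_P(x_0)}(e_d)$ is of exact order $n^{-1/(d+1)}$. The lower bounds remain valid when $X$ is known to be uniform on $\{-1,0,1\}^k$ and $F$ takes at most four values.
\end{theorem}

Thus the Hausdorff rate falls from $n^{-1/2}$ in the plane to $n^{-1/4}$ in $\R^3$. For $d\ge3$, the parametric rate fails in every metric $d_q$ with $q>2$. This is not an effect of extrapolation, since $x_0$ is a support point of $X$ in the lower bound.

\begin{remark}\rm
Kurisu, Okamoto and Otsu (2025) use the same radius for the data and for the minimization, which corresponds to $R=1$. Our theorems for $d\ge3$ hold for every $R\ge1$. The upper bound uses only nonexpansiveness and Lemma \ref{lem:vitale}. In the examples, the unconstrained projections have supremum norm at most $1/2+o_p(1)$. For $d\le2$ we do not treat a binding radius constraint.
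\end{remark}

\section{Inference for set-valued Fr\'echet regression}\label{sec:inf}

We now examine fixed distributions, limiting distributions and confidence sets.

\subsection{Rates for a fixed distribution}

The least favorable distributions in Theorem \ref{thm:minimax} vary with $n$. Fixing the distribution does not give a better rate for the GFR estimator.

\begin{theorem}\label{thm:fixed}
Let $d\ge3$ and $k=1$. For every positive sequence $\eta_n\to0$, there is $P\in\cP$ with four support points such that $s_{\hat m(1)}(e_d)-s_{m_P(1)}(e_d)$ is not $O_p(\eta_nn^{-1/(d+1)})$.
\end{theorem}

The same conclusion follows for the Hausdorff distance, which dominates this difference.

\subsection{Limiting distribution}

For $P\in\cP$ and $x\in\mathcal X$, the process $\sqrt n\{\hat f(x)-f_P(x)\}$ has a Gaussian limit $\mathbb G$. The convergence holds in $L^2$, and for $d\le2$ also in the supremum norm; see Appendix \ref{app:minimax}.

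\begin{theorem}\label{thm:limit}\quad
\begin{itemize}
\item[(i)] Let $d\le2$. For every $P\in\cP$ and $x\in\mathcal X$, the process $\sqrt n\{s_{\hat m(x)}-s_{m_P(x)}\}$ converges in distribution in $L^2$ to $\Pi'_{f_P(x)}(\mathbb G)$.
\item[(ii)] Let $d\ge3$ and $k=1$. There is $P\in\cP$ with four support points such that $\sqrt n\,d_2(\hat m(1),m_P(1))$ does not converge in distribution.
\end{itemize}
\end{theorem}

The proof of Proposition \ref{prp:plane} (ii) describes the derivative in (i) by an explicit convex program. In (ii), the statistic is tight. It tends to zero in probability along one sequence of sample sizes but not along another.

\subsection{Confidence sets}

For $d\le2$, we have $d_\infty(\hat m(x),m_P(x))\le7\|\hat f(x)-f_P(x)\|_\infty$ on $\mathcal E_n$. Any asymptotic confidence band for the linear fit therefore gives a Hausdorff confidence ball for the GFR function, with a radius of the same order. In higher dimensions, no uniformly valid procedure has root-$n$ width.

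\begin{corollary}\label{cor:ci}
Let $d\ge3$ and $\alpha<1/2$. For large $n$, every confidence interval for $s_{m_P(x_0)}(e_d)$ with coverage at least $1-\alpha$ over $\cP$ has expected length at least $c_{d,\alpha}\,n^{-1/(d+1)}$ under some $P\in\cP$.
\end{corollary}

By comparison, the corresponding bound for the Aumann predictor $\E[w(x,X)F]$ is the moment $\E[s_{w(x,X)F}(e_d)]$, whose sample analog is root-$n$ consistent in every dimension.

\appendix

\section{Proofs}

The letters $c$ and $C$ denote positive constants that may change from line to line. Let $\cC^*=\{\sigma\in L^2:\ip\sigma h\ge0\text{ for all }h\in\cC\}$. We call $(u,\sigma,\varphi)$ \emph{admissible} if $u\in\cC$, $\sigma,\varphi\in\cC^*$ and $\ip\sigma u=\ip\varphi u=0$. For such a triple, put
\[
z_{\theta,\lambda}=\Pi\big(u+\lambda(\theta\varphi-\sigma)\big)-u,\qquad\theta\in\R,\quad\lambda\in[1/2,2].
\]
The triple is \emph{normalized} if $\|u\|_\infty\le1/2$ and $\|\sigma\|_*,\|\varphi\|_*\le1/40$.

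Functions on the sphere are extended to $\R^d$ by positive homogeneity of degree one. We write $\bar h(y)=h(y,1)$ for $y\in\R^{d-1}$, which is a convex function when $h\in\cC$. If $g$ vanishes outside the upper hemisphere, then
\[
\ip gh=\int\bar g\,\bar h\,\omega\,dy,\qquad\omega(y)=c_d(1+|y|^2)^{-(d+2)/2}.
\]
For $\psi\in C_c^2(\R^{d-1})$, let $\psi^\sharp$ be the function that vanishes outside the upper hemisphere and satisfies $\overline{\psi^\sharp}=\psi/\omega$. Then $\ip{\psi^\sharp}h=\int\psi\bar h\,dy$. In particular, $(\Delta\chi)^\sharp$ and $(\partial_2^2\chi)^\sharp$ belong to $\cC^*$ whenever $0\le\chi\in C_c^4$.

\subsection{Proof of Proposition \ref{prp:plane}}

For $d=1$, we have $\Pi f=f+\frac12(-f(1)-f(-1))_+$, and both claims are clear.

Let $d=2$. Identify $\Sp^1$ with $\R/2\pi\mathbb Z$ and put $\cL h=h''+h$. The kernel of $\cL$ consists of the linear functions $a_1\cos s+a_2\sin s$. A function $h$ belongs to $\cC$ if and only if the distribution $\cL h$ is a nonnegative measure.

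\subsubsection{Proof of (i)}

For a finite set $T\subset\Sp^1$, let $V_T$ be the space of continuous functions that are linear on each arc of $\Sp^1\setminus T$. Let $h$ be the orthogonal projection onto $V_T$ of some $f$ with $\|f\|_\infty\le1$. We claim that $\|h\|_\infty\le7$.

Call an arc long if its length is at least $\pi/2$. If $h=p'a$ on a long arc, then
\[
|a|^2(\pi/2-1)/2\le\int h^2ds\le2\pi,
\]
so $|h|\le4.7$ on that arc.

Suppose that $T\neq\emptyset$, and let $M=\max_T|h|$ be attained at $s_0$. If $s_0$ is an endpoint of a long arc, then $M\le4.7$. Otherwise, parametrize each of the two adjacent arcs by $s\in[0,\alpha]$, starting from $s_0$, where $\alpha<\pi/2$. The nodal basis functions are $b_0=\sin(\alpha-s)/\sin\alpha$ and $b_1=\sin s/\sin\alpha$, and
\[
\int_0^\alpha b_0(b_0-b_1)\,ds=\frac{\alpha-\sin\alpha}{2(1-\cos\alpha)}\ge\frac\alpha7,\qquad\int_0^\alpha b_0\,ds=\tan\frac\alpha2\le\frac{2\alpha}\pi .
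\]
Since $h-f$ is orthogonal to the hat function at $s_0$, we get $M\le14/\pi<4.7$. On a short arc $b_0+b_1\le\sqrt2$, so $\|h\|_\infty\le4.7\sqrt2<7$. This proves the claim.

Let $\cC_N=\cC\cap V_{T_N}$, where $T_N$ is the uniform grid of $2^N$ points, and let $\Pi_N$ be the projection onto this polyhedral cone. The span of each face of $\cC_N$ is a space $V_T$ with $T\subset T_N$. Moreover, $\Pi_Nf$ is the orthogonal projection of $f$ onto the span of the smallest face containing $\Pi_Nf$. Along the segment from $f$ to $g$, the map $\Pi_N$ is therefore a continuous selection of finitely many linear maps of norm at most $7$ on $L^\infty$. Hence $\|\Pi_Nf-\Pi_Ng\|_\infty\le7\|f-g\|_\infty$.

The cones $\cC_N$ increase, and circumscribed polygons show that their union is dense in $\cC$. Thus $\Pi_Nf\to\Pi f$ and $\Pi_Ng\to\Pi g$ in $L^2$, and the bound passes to the limit.

\subsubsection{Proof of (ii)}

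We compute a second-order epigraphical limit of the dual problem, a standard approach to metric projections (see Noll, 1995). The curvature term $Q$ below is an instance of the envelope effect of Kawasaki (1988).

\noindent\textbf{(Step 1)} The cone $\{\cL\chi:0\le\chi\in H^2\}$ is closed in $L^2$. Indeed, $\cL$ is an isomorphism onto its closed range modulo linear functions, and a family of linear functions that is bounded below is bounded. The dual of this cone is $\cC$, so the cone equals $\cC^*$.

Let $u=\Pi f$ and $\nu=\cL u/(2\pi)$. By Moreau's decomposition, $u=f+\cL\chi$, where $\chi$ minimizes $\|f+\cL\chi\|_2$ over $0\le\chi\in H^2$, and $\int\chi\,d\nu=0$. As $f$ is continuous, $\chi\in C^2$. Put $T=\operatorname{supp}\nu$ and $Z=\{\chi=0\}$. Then $T\subset Z$, and $\chi'=0\le\chi''$ on $Z$.

Suppose first that $\nu=0$. Then $u$ is linear, and the difference quotient equals $h_t=\Pi(g-\cL\chi/t)$. It minimizes $\|h-g\|_2^2+(2/t)\ip{\cL\chi}h$ over $\cC$. Let $h_0$ be the projection of $g$ onto $\cC\cap(\cL\chi)^\perp$. Then $\|h_t-g\|_2\le\|h_0-g\|_2$ and $\ip{\cL\chi}{h_t}=O(t)$. Every weak limit of $h_t$ is therefore $h_0$, and the norm inequality gives strong convergence.

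Assume from now on that $\nu\ne0$. Define $Q_t(\psi)=(2/t)\int\psi\,d\nu$ if $\chi+t\psi\ge0$, and $Q_t(\psi)=\infty$ otherwise. Note that $Q_t\ge0$. Moreau's decomposition of $f+tg$ gives
\[
\{\Pi(f+tg)-u\}/t=g+\cL\psi_t,\qquad\psi_t\in\mathop{\rm argmin}_{\psi\in H^2}\ \|g+\cL\psi\|_2^2+Q_t(\psi).
\]
With the conventions $0/0=0$ and $a/0=\infty$ for $a>0$, define the convex functional
\[
Q(\psi)=\int\frac{(\psi')^2}{\chi''}\,d\nu\quad\text{if $\psi\ge0$ on $Z$ and $\psi=0$ on $T$},\qquad Q(\psi)=\infty\quad\text{otherwise}.
\]
We show that $\Pi'_f(g)=g+\cL\psi$, where $\psi$ minimizes $\|g+\cL\psi\|_2^2+Q(\psi)$.

\noindent\textbf{(Step 2)} If $\phi_t\to\psi$ weakly in $H^2$ along a sequence $t\downarrow0$, then $\liminf Q_t(\phi_t)\ge Q(\psi)$.

We may assume that $Q_t(\phi_t)$ is bounded. The convergence holds in $C^1$, so $\psi\ge0$ on $Z$ and $\int\psi\,d\nu=0$. Hence $\psi=0$ on $T$. For $s\in T$ and $a\in\R$,
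\[
0\le t^{-2}(\chi+t\phi_t)(s-ta)=\tfrac12a^2\chi''(s)+\phi_t(s)/t-a\psi'(s)+o(1).
\]
Optimizing over $a$ gives $\liminf2\phi_t(s)/t\ge\psi'(s)^2/\chi''(s)$, and Fatou's lemma applies.

\noindent\textbf{(Step 3)} For every $\psi$ with $Q(\psi)<\infty$,
\begin{equation}\label{eq:recov}
\limsup_{t\downarrow0}\ \{\|g+\cL\psi_t\|_2^2+Q_t(\psi_t)\}\le\|g+\cL\psi\|_2^2+Q(\psi).
\end{equation}

Let $N=\{\psi=\psi'=0\}$. Take smooth functions $0\le\zeta_j\le1$ that vanish within distance $1/j$ of $N$, equal one beyond distance $3/j$, and satisfy $|\zeta_j'|\le Cj$ and $|\zeta_j''|\le Cj^2$. If $N$ is empty, take $\zeta_j=1$. We have $\psi''=0$ almost everywhere on $N$. By Poincar\'e's inequality on the complementary arcs, $\|(1-\zeta_j)\psi\|_{H^2}$ is at most a constant times the $L^2$-norm of $\psi''$ on $\{0<\operatorname{dist}(\cdot,N)\le3/j\}$, which tends to zero. Also $Q(\zeta_j\psi)\le Q(\psi)$. It thus suffices to prove \eqref{eq:recov} for $\phi=\zeta_j\psi$.

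A point of $T\setminus N$ is a simple zero of $\psi$. It is therefore isolated in $T$ and is an atom of $\nu$, and $\chi''>0$ there because $Q(\psi)<\infty$. Consequently $T\cap\operatorname{supp}\zeta_j$ is a finite set $\{s_i\}$ of such points.

Fix $\eta>0$. Choose a smooth $\beta\ge0$ that equals $\phi'(s_i)^2/\{2\chi''(s_i)\}+\eta$ near each $s_i$ and vanishes on the rest of $T$. By Taylor's formula, there is an open neighborhood $O$ of $\{s_i\}$ on which $\chi+t\phi+t^2\beta\ge0$ for all $t>0$. Choose a smooth $\beta_0\ge0$ that vanishes on $T$ and equals one on $\operatorname{supp}\zeta_j\setminus O$.

The compact set $\{\phi\le-\eta\}$ does not meet $Z$. Hence $\chi+t(\phi+\eta\beta_0+t\beta)\ge0$ everywhere for small $t$, and
\[
Q_t(\phi+\eta\beta_0+t\beta)\le Q(\phi)+2\eta\,\nu(\Sp^1).
\]
The same argument works with $\eta\beta_0$ replaced by $\eta'\beta_0$ for any $\eta'>0$. Letting $t\downarrow0$, then $\eta'\downarrow0$, and then $\eta\downarrow0$ proves \eqref{eq:recov}.

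\noindent\textbf{(Step 4)} Comparison with $\psi=0$ shows that $\cL\psi_t$ and $Q_t(\psi_t)$ are bounded. Suppose that $M_t=\|\psi_t\|_{H^2}\to\infty$ along a sequence. Then a subsequence of $\psi_t/M_t$ converges to a nonzero linear function $l$, and $Q_t(\psi_t/M_t)\to0$. Step 2 gives $Q(l)=0$, so $l=l'=0$ at some point, which is impossible.

Thus $\psi_t$ is bounded in $H^2$. By Steps 2 and 3, each weak limit $\psi$ minimizes $\|g+\cL\psi\|_2^2+Q(\psi)$, and $\|g+\cL\psi_t\|_2\to\|g+\cL\psi\|_2$ along the corresponding subsequence. Strict convexity determines $\cL\psi$ uniquely. Therefore $\cL\psi_t$ converges strongly. \qed

\subsection{Proof of Proposition \ref{prp:space}}

\subsubsection{Proof of (i)}

Combine $\|\Pi f-\Pi g\|_2\le\|f-g\|_2$, \eqref{eq:rad} and Lemma \ref{lem:vitale}.

\subsubsection{Proof of (ii)}

Define the cone $S$ and the support function $u$ by
\[
S=\{y\in\R^{d-1}:|y_i|\le2y_1\text{ for }2\le i\le d-1\},\qquad u(p)=\tfrac12\operatorname{dist}\big((p_1,\dots,p_{d-1}),S\big).
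\]
Then $\|u\|_\infty\le1/2$, $u(e_d)=0$, and $\bar u=0$ on $S$. Let
\[
\cN=\{(\Delta\chi)^\sharp:0\le\chi\in C^4_c(\operatorname{int}S)\},
\]
and let $\cN_r$ be the subcone in which $\chi$ is supported in $\{y_1\ge r\}$. The triple $(u,\sigma,\varphi)$ is admissible for all $\sigma,\varphi\in\cN$. By Lemma \ref{lem:energy}, $\Pi(u-\sigma)=u$. Part (ii) therefore follows from the next lemma with $f=u-\sigma$ and $\rho=1/40$.

\begin{lemma}\label{lem:amp}
Let $r,\rho\in(0,1]$. There are a smooth $\varphi\in\cN$ with $\|\varphi\|_*\le\rho$ and constants $c,\bar\varepsilon>0$ with the following property. For every $\varepsilon\in(0,\bar\varepsilon]$, there is $\sigma\in\cN$ with $\|\sigma\|_*\le\rho$ such that
\[
\Pi\big(u+\lambda(\theta\varphi-\sigma-\tilde\sigma)\big)(e_d)\ge c\,\varepsilon^{2/(d+1)}
\]
for all $\tilde\sigma\in\cN_r$, $\lambda\in[1/2,2]$ and $\theta\in[\varepsilon,2\varepsilon]$.
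\end{lemma}

\begin{proof}
Put $\kappa=2^{(d+1)/2}\ge4$, $\beta=1/(11d)$ and $b=2^{\beta/2}$. Fix an integer $I$ with $2^{2-I}\le r$. For a constant $\eta\in(0,1/32]$ to be chosen later, define the integer $J$ by
\begin{equation}\label{eq:J}
\eta/\kappa<\varepsilon\kappa^J\le\eta .
\end{equation}
Once $\eta$ is fixed, $J-I$ can be made as large as needed by decreasing $\bar\varepsilon$. In this proof, $c$ and $C$ depend only on $(d,r,\rho)$, and not on $\eta$ or $J$.

\noindent\textbf{(Step 1: a chain of cells)} Let $Ty=\frac12(y_1,-y_2,y_3,\dots,y_{d-1})$, so that $TS=S$. For $j\in\mathbb Z$, define
\[
V_j=T^j(1,1,0,\dots,0),\qquad a_j(y)=2^{1-j}-3y_1+(-1)^jy_2 .
\]
We have $a_{i+j}(T^jy)=2^{-j}a_i(y)$ and $a_i(V_0)=2^{1-i}-3+(-1)^i$. Hence $a_{j-1}(V_j)=a_j(V_j)=0$. Within distance $2^{-j}/10$ of $V_j$, we also have
\begin{equation}\label{eq:sign}
a_i>0\quad\text{for }i\le j-2,\qquad a_i<0\quad\text{for }i\ge j+1 .
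\end{equation}
Define
\[
\alpha_j=\kappa^jb^{-\min(j-I,\,J-j)}\quad(I\le j\le J),\qquad\ell_j=\sum_{I\le i<j}\alpha_ia_i\quad(I\le j\le J+1),\qquad U=\max_j\ell_j .
\]
Note that $U\ge\ell_I=0$. By \eqref{eq:sign}, $U(V_j)=\ell_i(V_j)$ whenever $|i-j|\le1$ and $I\le i\le J+1$.

For $I<j\le J$, let $W_j$ be the point of the $(y_1,y_2)$-plane at distance $2^{-j}/10$ from $V_j$ such that
\begin{equation}\label{eq:W}
\alpha_{j-1}a_{j-1}(W_j)+\alpha_ja_j(W_j)=0,\qquad a_j(W_j)>0 .
\end{equation}
It exists because $\nabla a_{j-1}$ and $\nabla a_j$ are linearly independent. By \eqref{eq:sign}, $U=\ell_{j-1}=\ell_{j+1}$ at $W_j$.

For $I\le j\le J+1$, define the cell
\[
D_j=\operatorname{conv}\{V_{j-1},V_j,V_{j+1},W_{j-1},W_{j+1}\}+\big(\{0\}^2\times[-2^{-j-1},2^{-j-1}]^{d-3}\big),
\]
omitting any $W_i$ that is undefined. The set $\{U=\ell_j\}$ is convex, and $U$ depends only on $(y_1,y_2)$. Therefore $U=\ell_j$ on $D_j$.

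The rescaled cell $\tilde D_j=T^{-j}D_j$ is a full-dimensional polytope with at most $2d$ facets. It lies in $O=\operatorname{int}S\cap\{y_1<4\}$. Since $\alpha_j/\alpha_{j-1}\in\{\kappa/b,\kappa,\kappa b\}$, the polytopes $\tilde D_j$ and the points $T^{-j}W_j$ belong to finite lists that depend only on $d$. In particular, $a_j(W_j)\ge c\,2^{-j}$.

\noindent\textbf{(Step 2: definition of $\sigma$ and $\varphi$)} Let $\chi_j$ be the weight associated with $\tilde D_j$ in Lemma \ref{lem:flat}, and set
\[
\sigma=c_*2^{-J}\sum_{j=I}^{J+1}\big((\Delta\chi_j)\circ T^{-j}\big)^\sharp .
\]
As $T$ is a similarity, $\sigma\in\cN$. By Lemma \ref{lem:dc}, $\|\sigma\|_*\le Cc_*\sum_{j\le J+1}2^{j-J}$. We fix $c_*>0$, independently of $J$, so that this is at most $\rho$.

Let $B$ be a small ball about $(V_I+V_{I+1})/2$, chosen independently of $J$, such that $B\cap\{a_I\le0\}\subset D_I$ and $B\cap\{a_I\ge0\}\subset D_{I+1}$. Take $0\le\chi_*\in C_c^\infty(B)$, positive at the center and scaled so that $\varphi=(\Delta\chi_*)^\sharp$ has $\|\varphi\|_*\le\rho$. On $B$ we have $U=\kappa^I(a_I)_+$. Hence $A_0=\int U\Delta\chi_*\,dy$ is positive and does not depend on $J$.

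Let $z=z_{\theta,\lambda}$ be associated with the triple $(u,\sigma+\tilde\sigma,\varphi)$, and put $v=\bar z/\theta$. The function $v$ is convex on $S$ because $\bar u$ vanishes there. Lemma \ref{lem:energy} and $\ip{\tilde\sigma}z\ge0$ give
\begin{equation}\label{eq:apriori}
\|z\|_2\le C\theta,\qquad\ip\sigma z\le C\theta^2 .
\end{equation}

\noindent\textbf{(Step 3: the largest cells bend)} Extend $a_j$ to the linear function $2^{1-j}p_d-3p_1+(-1)^jp_2$ on $\R^d$, and extend $U$ accordingly. Write $\tilde p=(p_1,\dots,p_{d-1})$, and let $y$ be the point of $S$ nearest to $\tilde p$. Since $-3y_1+|y_2|\le-y_1$, we have on the sphere
\[
a_j(p)-8u(p)\le2^{1-j}-y_1-(4-\sqrt{10})|\tilde p-y|\le2^{1-j}-c|\tilde p| .
\]
It follows that $\|(a_j-8u)_+\|_2\le C\kappa^{-j}$.

For $\tau\in(0,1]$, let $g=(\tau\theta U-u)_+$, so that $u+g=\max(u,\tau\theta U)\in\cC$. By \eqref{eq:J}, $8\theta\sum_j\alpha_j\le32\eta\le1$. Together with $U\le\sum_j\alpha_j(a_j)_+$, this gives
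\[
0\le g\le\tau\theta\sum_j\alpha_j(a_j-8u)_+,\qquad\|g\|_2\le C\tau\theta\sum_jb^{-\min(j-I,J-j)}\le C\tau\theta .
\]

On $S$ we have $\bar g=\tau\theta U$, so $\ip\varphi g=\tau\theta A_0$. Since $U$ is affine on each cell, $\ip\sigma g=0$. On $S\cap\{y_1\ge r\}$ we have $a_j\le2^{1-j}-y_1<0$ for $j\ge I$, so $U=0$ there and $\ip{\tilde\sigma}g=0$. Lemma \ref{lem:energy} (ii) now yields $\ip\varphi z\ge\theta(\tau A_0-C\tau^2)$. Fixing a small $\tau$ that depends only on $(d,r,\rho)$, we obtain
\begin{equation}\label{eq:bend}
\int v\,\Delta\chi_*\,dy\ge\tau A_0/2 .
\end{equation}

\noindent\textbf{(Step 4: each cell stays almost flat)} Let $v_j(y)=2^j\kappa^{-j}v(T^jy)$. This rescaling preserves $L^2$-norms, so $\|v_j\|_{L^2(O)}\le C$ by \eqref{eq:apriori}. A change of variables gives
\[
\ip\sigma z=c_*\theta\sum_{j=I}^{J+1}2^{j-J}\kappa^{-j}\int v_j\Delta\chi_j\,dy,
\]
and each term is nonnegative. From \eqref{eq:apriori}, \eqref{eq:J} and $\kappa\ge4$,
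\[
\int v_j\Delta\chi_j\,dy\le C\eta\,(2/\kappa)^{J-j}\le C\eta\,2^{j-J}.
\]
By Lemma \ref{lem:flat}, there are affine functions $L_j$ with $|v-L_j|\le C\eta^\beta b^{2(j-J)}2^{-j}\kappa^j$ on $D_j$. Put $\delta_j=\eta^\beta b^{j-J}$. Since $\kappa^j\le\alpha_jb^{J-j}$, we obtain for $I\le j\le J$
\begin{equation}\label{eq:flat}
|v-L_i|\le C\delta_j\alpha_j2^{-j}\ \text{ on }D_i\quad(|i-j|\le1),\qquad\text{and}\qquad\sum_{j=I}^J\delta_j\le C\eta^\beta .
\end{equation}

\noindent\textbf{(Step 5: the bend propagates)} The set $D_j\cap D_{j+1}$ contains the image under $T^j$ of the fixed set $[V_0,V_1]+(\{0\}^2\times[-1/4,1/4]^{d-3})$, whose affine hull is $\{a_0=0\}$. By \eqref{eq:flat}, $|L_{j+1}-L_j|\le C\delta_j\alpha_j2^{-j}$ on this image. Let $E_j$ be the composition of $L_{j+1}-L_j$ with the orthogonal projection onto $\{a_j=0\}$. Then there are numbers $\gamma_j$, $I\le j\le J$, such that
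\begin{equation}\label{eq:hinge}
L_{j+1}-L_j=\gamma_j\alpha_ja_j+E_j,\qquad|E_j|\le C\delta_j\alpha_j2^{-j}\ \text{ on the closure of }T^jO .
\end{equation}

For $I<j\le J$, the point $W_j$ lies in both $D_{j-1}$ and $D_{j+1}$. Hence $|(L_{j+1}-L_{j-1})(W_j)|\le C\delta_j\alpha_j2^{-j}$. On the other hand, \eqref{eq:W} and \eqref{eq:hinge} give
\[
(L_{j+1}-L_{j-1})(W_j)=(\gamma_j-\gamma_{j-1})\alpha_ja_j(W_j)+E_j(W_j)+E_{j-1}(W_j).
\]
As $a_j(W_j)\ge c\,2^{-j}$, we conclude that $|\gamma_j-\gamma_{j-1}|\le C\delta_j$.

On $B$, \eqref{eq:flat} and \eqref{eq:hinge} give $|v-L_I-\gamma_IU|\le C\eta^\beta$. Inserting this into \eqref{eq:bend} shows that $\gamma_I\ge\tau/2-C\eta^\beta$. Summing the increments, we obtain
\[
\gamma_j\ge\tau/2-C\eta^\beta\qquad\text{for all }I\le j\le J .
\]

\noindent\textbf{(Step 6: the spike)} The cell $D_{J+1}$ contains $V_J$ and $V_{J+2}=V_J/4$. Convexity of $v$ and \eqref{eq:flat} give
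\[
v(0)\ge\tfrac13\{4v(V_{J+2})-v(V_J)\}\ge L_{J+1}(0)-C\eta^\beta\alpha_J2^{-J}.
\]
By convexity and \eqref{eq:apriori}, $|v|\le C$ on $D_I$, so $|L_I(0)|\le C$. Evaluating \eqref{eq:hinge} at the origin, where $a_j=2^{1-j}$, and summing over $j$, we get
\[
L_{J+1}(0)\ge-C+(\tau-C\eta^\beta)\sum_{j=I}^J\alpha_j2^{-j}.
\]
Recall that $\alpha_J=\kappa^J$. We now fix $\eta$ so small that these bounds give $v(0)\ge(\tau/2)(\kappa/2)^J-C$. We then fix $\bar\varepsilon$ so small that $v(0)\ge(\tau/4)(\kappa/2)^J$. Using \eqref{eq:J} twice,
\[
z(e_d)=\theta v(0)\ge\frac{\tau\eta}{4\kappa}\,2^{-J}\ge\frac{\tau\eta}{4\kappa}\,\varepsilon^{2/(d+1)}.\qedhere
\]
\end{proof}

\subsubsection{Proof of (iii)}

The claim follows from the next lemma with $f=u-\sigma$ and $\lambda=1$.

\begin{lemma}\label{lem:osc}
There are a normalized admissible triple with smooth $\varphi$, a constant $c>0$, and integers $n_i,\tilde n_i\to\infty$ such that, for all $\lambda\in[1/2,2]$,
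\[
\sqrt{n_i}\,\|z_{\theta,\lambda}\|_2\le2/i\ \text{ if }\sqrt{n_i}\,|\theta|\le i,\qquad\sqrt{\tilde n_i}\,\|z_{\theta,\lambda}\|_2\ge c\ \text{ if }1\le\sqrt{\tilde n_i}\,\theta\le2 .
\]
\end{lemma}

\begin{proof}
Let $\Omega=(-1,1)^{d-1}$. Let $\chi_0\ge0$ be a smooth function that is positive exactly on $\Omega$ minus the hyperplanes $\{y_2=0\}$, $\{y_1=0\}$ and $\{y_1=2^{-i}\}$, $i\ge1$. Choose nonnegative functions
\[
\chi_*\in C_c^\infty(\Omega\cap\{y_1<0\}),\qquad\chi_i\in C_c^\infty(\Omega\cap\{2^{-i}<y_1<2^{1-i}\})\quad(i\ge1),
\]
each positive at some point of $\{y_2=0\}$. Put $\varphi=(\partial_2^2\chi_*)^\sharp$, $\sigma_i=(\partial_2^2\chi_i)^\sharp$ and $u_i(p)=(p_1-2^{-i}p_d)_+$. By Lemma \ref{lem:dc} and scaling, we may assume that $\|\varphi\|_*,\|\sigma_0\|_*\le1/80$.

Since $\bar u_i$ does not depend on $y_2$, the functions
\[
u=\sum_{j\ge1}\alpha_ju_j,\qquad\sigma=\sigma_0+\sum_{j\ge1}\beta_j\sigma_j
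\]
form an admissible triple with $\varphi$ for all sufficiently small $\alpha_j,\beta_j\ge0$. We study two kinds of finite sums.

\noindent\textbf{(Step 1)} Suppose that the positive coefficients are exactly $\alpha_1,\dots,\alpha_{i-1}$ and $\beta_1,\dots,\beta_i$. We claim that $\|z_{\theta,\lambda}\|_2=o(|\theta|)$ as $\theta\to0$, uniformly in $\lambda$.

For $\theta\le0$, Lemma \ref{lem:energy} gives $z_{\theta,\lambda}=0$. Take any sequence $\theta\downarrow0$, with arbitrary values of $\lambda$. The functions $\bar z_{\theta,\lambda}/\theta$ are convex and bounded in $L^2$ on $\Omega_i=\Omega\cap\{y_1<2^{1-i}\}$. A subsequence converges locally uniformly on $\Omega_i$ to a convex function $v$.

Since $\ip\sigma{z_{\theta,\lambda}}=O(\theta^2)$, the nonnegative measure $\partial_2^2v$ vanishes on $\Omega_i\cap\{\chi_0+\chi_i>0\}$. By continuity, $v$ is affine in $y_2$ throughout each of the two boxes $\Omega_i\cap\{\pm y_2>0\}$. On each box the Hessian of $v$ is positive semidefinite with zero $(2,2)$ entry, so its second row vanishes and $\partial_2v$ is constant. The two constants agree because $\chi_i$ is positive at a point of $\{y_2=0\}$.

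Thus $\int v\,\partial_2^2\chi_*\,dy=0$, and $\ip\varphi{z_{\theta,\lambda}}=o(\theta)$ along the subsequence. Lemma \ref{lem:energy} (i) proves the claim.

\noindent\textbf{(Step 2)} Suppose that $\alpha_i$ is positive as well. Put $A_0=\ip\varphi{|p_2|}>0$ and $c_0=A_0^2/(4\|\varphi\|_2)$. We claim that $\|z_{\theta,\lambda}\|_2\ge c_0\theta$ for all small $\theta>0$ and all $\lambda$.

Let $g=(A_0\theta|p_2|-\alpha_iu_i)_+$. Then
\[
u+g=\sum_{j<i}\alpha_ju_j+\max(\alpha_iu_i,A_0\theta|p_2|)\in\cC,\qquad\|g\|_2\le A_0\theta,\qquad\ip\varphi g=A_0^2\theta .
\]
Write $\chi=\chi_0+\sum_{j\le i}\beta_j\chi_j$, and integrate $\chi$ against $\partial_2^2\bar g$ along lines parallel to the second axis. If $y_1\le2^{-i}$, this measure is concentrated at $y_2=0$, where $\chi$ vanishes. If $y_1>2^{-i}$, it consists of two masses $A_0\theta$, which lie in $\Omega$ only if $y_1-2^{-i}<A_0\theta/\alpha_i$. Since $\chi$ is smooth and vanishes on $\{y_1=2^{-i}\}$, we get $\ip\sigma g=O(\theta^3)$. Lemma \ref{lem:energy} (ii) gives $\ip\varphi{z_{\theta,\lambda}}\ge A_0^2\theta/2-O(\theta^2)$, and the claim follows.

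\noindent\textbf{(Step 3)} Choose $\beta_1,n_1,\alpha_1,\tilde n_1,\beta_2,n_2,\dots$ in this order. By Step 1, we can take $n_i\ge i$ so that the first inequality of the lemma holds for the current finite sums, with $1/i$ in place of $2/i$. By Step 2, we can take $\tilde n_i\ge i$ so that the second holds for the current finite sums, with $c_0$ in place of $c$.

The map $\Pi$ is nonexpansive. We can therefore take all subsequent coefficients so small that together they change $z_{\theta,\lambda}$ in $L^2$ by at most $1/(i\sqrt{n_i})$ and $c_0/(2\sqrt{\tilde n_i})$, respectively, and so that the final triple is normalized. The lemma follows with $c=c_0/2$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:minimax}}\label{app:minimax}

\subsubsection{Upper bound}

Let $\mathcal H=H^1(\Sp^1)$ if $d=2$, and $\mathcal H=L^2(\Sp^{d-1})$ otherwise. Then $\|s_F\|_{\mathcal H}\le C$. For $d\le2$, we also have $\|\cdot\|_\infty\le C\|\cdot\|_{\mathcal H}$. The linear fit is
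\[
f_P(x)=\E[s_F]+(x-\mu)'\Sigma^{-1}\big(\E[Xs_F]-\mu\E[s_F]\big),
\]
and $\hat f(x)$ is the same smooth function of the sample means of $X$, $XX'$, $s_F$ and $Xs_F$. Each of these means has mean squared error $O(1/n)$ in the relevant Hilbert norm. Hence, uniformly over $\cP$,
\[
P(\mathcal E_n^c)\le C/n,\qquad\E\Big[1_{\mathcal E_n}\sup_{x\in\mathcal X}\|\hat f(x)-f_P(x)\|_{\mathcal H}\Big]\le Cn^{-1/2}.
\]
The central limit theorem in $\mathcal H$ and the delta method also give the Gaussian limit $\mathbb G$ used in Section \ref{sec:inf}.

On $\mathcal E_n^c$, the loss is at most $2R$. On $\mathcal E_n$ we use \eqref{eq:rep}. For $d\le2$, Proposition \ref{prp:plane} (i) completes the proof. For $d\ge3$, let $z=\Pi\hat f(x)-\Pi f_P(x)$. By Proposition \ref{prp:space} (i),
\[
\|z\|_q\le\|z\|_2^{2/q}\|z\|_\infty^{1-2/q}\le C\|\hat f(x)-f_P(x)\|_2^{2\{1+(d-1)/q\}/(d+1)}.
\]
The last exponent is at most one, and Jensen's inequality gives the bound.

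\subsubsection{Lower bound}

Let $X$ be uniform on $\{-1,0,1\}^k$, with first coordinate $X^{(1)}$. Let $\xi\in\{-1,1\}$ be independent of $X$ with mean $\theta$. We take $F$ to be a function of $(X,\xi)$ that does not depend on $\theta$, and write $P_\theta$ for the law of $(F,X)$.

The Kullback--Leibler divergence of $P_\theta^{\otimes n}$ from $P_0^{\otimes n}$ is at most $n\theta^2$. For $\theta=n^{-1/2}$, the overlap $\int\min(dP_\theta^{\otimes n},dP_0^{\otimes n})$ is therefore at least $1/(2e)$ (Tsybakov, 2009, Lemma 2.6). By the triangle inequality, the minimax risk is at least $1/(4e)$ times the distance between the two targets.

For $d\le2$, take $F=\{\xi e_1\}$. Then $m_{P_\theta}(x_0)=\{\theta e_1\}$, and the bound follows.

For $d\ge3$, consider any normalized admissible triple. Write $\sigma=h_1-h_2$ and $\varphi=h_3-h_4$, with $h_i\in\cC$ and $\|h_i\|_\infty\le1/36$. Put $h=3(h_2+h_3+h_4)$ and define $F$ by
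\begin{equation}\label{eq:model}
s_F=u+(1-X^{(1)})h+6\cdot1\{X^{(1)}=-1\}(\sigma-\xi\varphi).
\end{equation}
The right side takes the values $u$, $u+h$, $u+6h_1+12h_3$ and $u+6h_1+12h_4$. All four are support functions of norm at most one, so $P_\theta\in\cP$. Since $w(x_0,X)=1+\frac32X^{(1)}$, we have
\[
f_{P_\theta}(x_0)=u+\theta\varphi-\sigma .
\]
The support functions of the two targets thus differ by $z_{\theta,1}$.

Take the triple of Lemma \ref{lem:amp} with $r=1$, $\rho=1/40$ and $\varepsilon=\theta=n^{-1/2}$. Then $z_{\theta,1}(e_d)\ge cn^{-1/(d+1)}$, and Lemma \ref{lem:vitale} gives $\|z_{\theta,1}\|_q\ge cr_n$. This proves both lower bounds. \qed

\subsection{Proof of Theorem \ref{thm:fixed}}

Consider the model \eqref{eq:model} with $k=1$ under $P_0$. Let $N$ be the number of observations with $X_i=-1$, and let $\hat\theta$ be the mean of $\xi_i$ over them. Put $\hat\lambda=-6\hat w(1,-1)N/n$. The sample weights reproduce affine functions of $X$, so $\hat f(1)=u+\hat\lambda(\hat\theta\varphi-\sigma)$. Moreover, $\hat\lambda\to1$ in probability and $\sqrt n\,\hat\theta$ is asymptotically $N(0,3)$. With probability tending to one,
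\begin{equation}\label{eq:sample}
s_{\hat m(1)}-s_{m_{P_0}(1)}=z_{\hat\theta,\hat\lambda}.
\end{equation}

We construct the triple by applying Lemma \ref{lem:amp} repeatedly. At stage $i$, choose $r_i$ so small that $\sigma_j,\varphi_j\in\cN_{r_i}$ for all $j<i$. Choose $\rho_i\le\rho_{i-1}/2$, where $\rho_0=1/80$, subject to one further condition below. The lemma provides $\varphi_i$, $c_i$ and $\bar\varepsilon_i$. Take $n_i$ so large that $\eta_{n_i}\le c_i/(2i)$ and $\varepsilon_i=n_i^{-1/2}\le\min(\bar\varepsilon_i,\varepsilon_{i-1}/3)$, where $\varepsilon_0=1$. Let $\sigma_i$ be the function that the lemma associates with $\varepsilon_i$. With the function $u$ of that lemma,
\[
\varphi=\sum_i\varphi_i,\qquad\sigma=\sum_i(\sigma_i+\varepsilon_i\varphi_i)
\]
form a normalized admissible triple.

For $\theta\in[2\varepsilon_i,3\varepsilon_i]$, we can write
\[
\theta\varphi-\sigma=(\theta-\varepsilon_i)\varphi_i-\sigma_i-\tilde\sigma+g_i,\qquad\tilde\sigma=\sum_{j<i}\{\sigma_j+(\varepsilon_j-\theta)\varphi_j\}\in\cN_{r_i},
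\]
where $\|g_i\|_2\le8\rho_{i+1}$. By Proposition \ref{prp:space} (i), we may require $\rho_{i+1}$ to be so small that dropping $g_i$ changes $z_{\theta,\lambda}(e_d)$ by at most $c_i\varepsilon_i^{2/(d+1)}/2$. Lemma \ref{lem:amp} then gives
\[
z_{\theta,\lambda}(e_d)\ge\tfrac12c_in_i^{-1/(d+1)}\ge i\,\eta_{n_i}n_i^{-1/(d+1)} .
\]
At sample size $n_i$, the event $\hat\theta\in[2\varepsilon_i,3\varepsilon_i]$ has a positive limiting probability. The conclusion follows from \eqref{eq:sample}. \qed

\subsection{Proof of Theorem \ref{thm:limit}}

For (i), the function $f=f_P(x)$ is continuous. By Proposition \ref{prp:plane} (ii) and nonexpansiveness, $\sqrt n\{\Pi(f+g_n/\sqrt n)-\Pi f\}\to\Pi'_f(g)$ whenever $g_n\to g$ in $L^2$. The claim follows from \eqref{eq:rep} and the extended continuous mapping theorem.

For (ii), use \eqref{eq:model} under $P_0$ with the triple of Lemma \ref{lem:osc}. By \eqref{eq:sample}, the statistic tends to zero in probability along $n_i$. Along $\tilde n_i$, it is at least $c$ with probability bounded away from zero. \qed

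\subsection{Proof of Corollary \ref{cor:ci}}

Use the two distributions from the proof of Theorem \ref{thm:minimax}, now with $\varepsilon=\theta=t/\sqrt n$ and $t=(1-2\alpha)/2$. By Pinsker's inequality, their $n$-fold products are within $t$ in total variation. Under $P_0$, the interval therefore contains both targets with probability at least $1-2\alpha-t=t$. The targets differ by at least $c(t/\sqrt n)^{2/(d+1)}$. \qed

\section{Auxiliary results}

The first lemma is a form of the inequality of Vitale (1985).

\begin{lemma}\label{lem:vitale}
Let $d\ge2$, and let $h,\tilde h\in\cC$ have supremum norms at most $M$. Then $\|h-\tilde h\|_q\ge c_{d,M}\|h-\tilde h\|_\infty^{1+(d-1)/q}$ for $2\le q\le\infty$.
\end{lemma}

\begin{proof}
The function $|h-\tilde h|$ is $2M$-Lipschitz. It is therefore at least half of its maximum on a cap of radius $\|h-\tilde h\|_\infty/(4M)\le1/2$.
\end{proof}

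\begin{lemma}\label{lem:energy}
Let $(u,\sigma,\varphi)$ be admissible and $z=z_{\theta,\lambda}$.
\begin{itemize}
\item[(i)] $\frac12\|z\|_2^2+\ip\sigma z\le\theta\ip\varphi z$, and both inner products are nonnegative. In particular, $z=0$ for $\theta\le0$, $\|z\|_2\le2|\theta|\|\varphi\|_2$, and $\ip\sigma z\le2\theta^2\|\varphi\|_2^2$.
\item[(ii)] If $u+g\in\cC$, then $\theta\ip\varphi z\ge\theta\ip\varphi g-\ip\sigma g-\frac12\|g\|_2^2$.
\end{itemize}
\end{lemma}

\begin{proof}
We have $\ip\sigma z=\ip\sigma{u+z}\ge0$, and likewise for $\varphi$. The projection inequality reads
\[
\ip{\lambda(\theta\varphi-\sigma)-z}{g-z}\le0\qquad\text{whenever }u+g\in\cC .
\]
Taking $g=0$ and using $\lambda\le2$ gives (i). For (ii), use $\|z\|_2^2-\ip zg\ge-\|g\|_2^2/4$ and $\lambda\ge1/2$.
\end{proof}

\begin{lemma}\label{lem:dc}
If $\psi\in C^2(\R^{d-1})$ is supported in $\{|y|\le t\}$ with $t\le t_0$, then $\|\psi^\sharp\|_*\le C_{d,t_0}\,t\sup|\nabla^2\psi|$.
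\end{lemma}

\begin{proof}
By the support condition, $M=\sup|\nabla^2(\psi/\omega)|\le C\sup|\nabla^2\psi|$. Let
\[
h(p)=3Mt\,(p_1^2+\dots+p_{d-1}^2+t^2p_d^2)^{1/2},
\]
which belongs to $\cC$. On $\{|y|\le t\}$, the eigenvalues of $\nabla^2\bar h$ are at least $M$. Hence $\bar h+\psi/\omega$ is convex, and so is $h+\psi^\sharp$ on $\{p_d>0\}$. Near every other nonzero point, $h+\psi^\sharp$ equals $h$. It is thus convex on each segment that avoids the origin, and by continuity on all of $\R^d$. Finally, $\psi^\sharp=(h+\psi^\sharp)-h$, and both terms have supremum norm at most $CMt$.
\end{proof}

\begin{lemma}\label{lem:flat}
Let $D=\{l_1\ge0,\dots,l_N\ge0\}\subset\R^{d-1}$ be a full-dimensional polytope, where the $l_i$ are nonconstant affine functions and $N\le2d$. Associate with $D$ the weight $\chi=\prod_i(l_i)_+^5\in C_c^4$. Let $O\supset D$ be open and convex. If $v$ is convex on $O$ and $\|v\|_{L^2(O)}\le M$, then there is an affine function $L$ such that
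\[
\sup_D|v-L|\le C\Big(\int v\,\Delta\chi\,dy\Big)^{1/(11d)},
\]
where $C$ does not depend on $v$.
\end{lemma}

\begin{proof}
By the standard interior estimates for convex functions, $v$ is bounded by $C$ and $C$-Lipschitz on $D$. Let $\delta=\int v\Delta\chi\,dy$, which is the integral of $\chi$ against the nonnegative measure $\Delta v$. The cases $\delta=0$ and $\delta\ge1$ are immediate.

Otherwise put $t=\delta^{1/(11d)}$ and place the origin in the interior of $D$. Let $v_t$ be a mollification of $v$ at radius $ct$. We take $c$ so small that the $ct$-neighborhood of $(1-t)D$ lies in $(1-t/2)D$, where $\chi\ge ct^{10d}$. On $(1-t)D$, the function $v_t$ is convex, $C$-Lipschitz and within $Ct$ of $v$, and
\[
|\nabla^2v_t|\le\Delta v_t\le Ct^{-(d-1)-10d}\,\delta=Ct .
\]
Let $L$ be the tangent plane of $v_t$ at the origin. Then $|v-L|\le Ct$ on $(1-t)D$. Both $v$ and $L$ are $C$-Lipschitz, so the bound extends to $D$.
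\end{proof}

\begin{thebibliography}{99}

\bibitem{BS} Barber, R. F. and Samworth, R. J. (2021). Local continuity of log-concave projection, with applications to estimation under model misspecification. \emph{Bernoulli}, 27, 2437--2472.

\bibitem{BM} Beresteanu, A. and Molinari, F. (2008). Asymptotic properties for a class of partially identified models. \emph{Econometrica}, 76, 763--814.

\bibitem{Br} Brunel, V.-E. (2018). Methods for estimation of convex sets. \emph{Statistical Science}, 33, 615--632.

\bibitem{Ci} Ciesielski, Z. (1963). Properties of the orthonormal Franklin system. \emph{Studia Mathematica}, 23, 141--157.

\bibitem{GKM} Gardner, R. J., Kiderlen, M. and Milanfar, P. (2006). Convergence of algorithms for reconstructing convex bodies and directional measures. \emph{Annals of Statistics}, 34, 1331--1374.

\bibitem{Ka} Kawasaki, H. (1988). An envelope-like effect of infinitely many inequality constraints on second-order necessary conditions for minimization problems. \emph{Mathematical Programming}, 41, 73--96.

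\bibitem{Kr} Kruskal, J. B. (1969). Two convex counterexamples: a discontinuous envelope function and a nondifferentiable nearest-point mapping. \emph{Proceedings of the American Mathematical Society}, 23, 697--703.

\bibitem{KOO} Kurisu, D., Okamoto, Y. and Otsu, T. (2025). Random sets from the perspective of metric statistics. arXiv:2511.13440.

\bibitem{MM} Molchanov, I. and Molinari, F. (2018). \emph{Random Sets in Econometrics}. Cambridge University Press.

\bibitem{No} Noll, D. (1995). Directional differentiability of the metric projection in Hilbert space. \emph{Pacific Journal of Mathematics}, 170, 567--592.

\bibitem{Os} Oswald, P. (2008). A counterexample concerning the $L_2$-projector onto linear spline spaces. \emph{Mathematics of Computation}, 77, 221--226.

\bibitem{PM} Petersen, A. and M\"uller, H.-G. (2019). Fr\'echet regression for random objects with Euclidean predictors. \emph{Annals of Statistics}, 47, 691--719.

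\bibitem{Sh} Shephard, G. C. (1963). Decomposable convex polyhedra. \emph{Mathematika}, 10, 89--95.

\bibitem{Ts} Tsybakov, A. B. (2009). \emph{Introduction to Nonparametric Estimation}. Springer.

\bibitem{Vi} Vitale, R. A. (1985). $L_p$ metrics for compact, convex sets. \emph{Journal of Approximation Theory}, 45, 280--287.

\bibitem{WS} Wang, X. and Shen, J. (2012). Uniform convergence and rate adaptive estimation of a convex function. arXiv:1205.0023.

\end{thebibliography}

\end{document}
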